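# Maximum Likelihood for Non-Invertible Moving Average Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving average random field on $\mathbb Z^d$ is non-invertible if its polynomial vanishes somewhere on the unit torus. For $d\ge2$ this happens on open sets of parameters, and the classical likelihood theory does not apply there. We prove that the global maximizer of the exact Gaussian likelihood is asymptotically normal, locally uniformly in the parameter, whenever the polynomial is irreducible, is not self-reciprocal and has no singular point on the torus. In particular, the pile-up at unit roots known from time series disappears. For a generic non-invertible field, the Fisher information of $N$ observations grows like $N\log N$, and we compute the limit law. For $d\ge3$ all but two parameters are then estimated at the rate $\sqrt{N\log N}$. In these directions, least squares projection onto the autocovariance variety has asymptotic efficiency zero.

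## 1 Introduction

Let $d\ge2$ and let $q=(q_1,\dots,q_d)$ have positive integer entries. An $MA(q)$ random field and its polynomial are
$$Y_t=\sum_{k\in[0,q]}a_kZ_{t-k},\quad t\in\mathbb Z^d,\qquad\qquad \theta_a(x)=\sum_{k\in[0,q]}a_kx^k,$$
where the $a_k$ are real and $Z$ is white noise. Améndola and Pham [1] studied the varieties formed by the autocovariances of these fields. They showed that a generic $\theta_a$ is identifiable up to sign and reversal, with no condition on the location of its zeros. They also proposed two estimators: the nearest point on the variety, and the global maximizer of the exact likelihood. For the behavior of the second they refer to Yao and Brockwell [20], who assume invertibility.

For time series this assumption costs little, since polynomials with a unit root form a null set. For random fields it excludes a large part of the model.

**Example 1.1.** Let $q=(1,1)$ and put
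$$v_1=\theta_a(1,1),\quad v_2=\theta_a(-1,1),\quad v_3=\theta_a(1,-1),\quad v_4=\theta_a(-1,-1).$$
On $|x_2|=1$, the difference $|a_{00}+a_{01}x_2|^2-|a_{10}+a_{11}x_2|^2$ is affine in $\operatorname{Re}x_2$, with end values $v_1v_2$ and $v_3v_4$. Hence $\theta_a$ has a zero on the unit torus if and only if $v_1v_2v_3v_4\le0$. This is half of the parameter space. It contains the field $7+3x_1-5x_2+x_1x_2$ simulated in [1, Example 5.2], for which $v=(6,-2,14,10)$.

We develop the likelihood theory without invertibility, for $N=n^d$ observations on a cube. Our main result, Theorem 4.4, gives asymptotic normality of the global estimator, and efficiency for Gaussian noise. It is uniform across the boundary between invertible and non-invertible fields, although the rate of convergence jumps there, as Table 1 shows. It needs no edge correction and no restriction of the parameter space.

| zeros of $\theta_a$ on the torus | fastest rate | result |
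|---|---|---|
| none | $N^{1/2}$ | Theorem 5.1 |
| transversal (the generic non-invertible case) | $(N\log N)^{1/2}$ | Theorem 5.1 |
| the unit root of $2-x_1-x_2$ | $N^{5/8}$ | Example 5.5 |

*Table 1: Rates of the maximum likelihood estimator. All limits are normal.*

Likelihood inference on lattices goes back to Whittle [19]. The limit theorems in [9, 12, 13, 17] concern spectral densities bounded away from zero. Yao and Brockwell [20] treat causal, invertible ARMA fields in the plane and obtain normality after modifying the estimator at the edges. They need two moments, whereas we need four.

For $d=1$, unit roots lead to non-normal limits [10, 11], and the estimator lands exactly on the non-invertible boundary with positive probability [3, 8]. The critical points behind this *pile-up* are studied algebraically in [1, 2]. Local asymptotic normality for time series arrays with power-law spectra is proved in [7]. Normality at a spatial unit root is known for least squares in a first order *autoregression* [4]. To our knowledge, no limit law was available for generic non-invertible moving average fields.

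In Section 2 we study the zeros on the torus and prove a quantitative form of identifiability. Section 3 determines the Fisher information, and Section 4 proves the main theorem. In Section 5 we derive explicit limit laws, relate them to the autocovariance variety and compare with least squares.

Our notation is as follows. The number of coefficients is $p=\prod_i(q_i+1)$, and the reversal of $b\in\mathbb R^p$ is $b'_k=b_{q-k}$. Unmarked integrals and $L^r$ norms refer to the Haar probability measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For a matrix $M$ we write $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms, and $M[b]=b^\top Mb$. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $n$. A property is *generic* if it holds outside a proper algebraic subset.

## 2 Zeros on the Torus

### 2.1 Admissible parameters

For $a,b\in\mathbb R^p$ and $\lambda\in\mathbb T^d$ set
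$$\psi_a(\lambda)=\theta_a(e^{i\lambda_1},\dots,e^{i\lambda_d}),\qquad f_a=|\psi_a|^2,\qquad g_{a,b}=2\operatorname{Re}(\psi_b\overline{\psi_a}).$$
For noise of variance one, $f_a$ is the spectral density. We have $\int f_a=|a|^2$ and $f_{a+b}=f_a+g_{a,b}+f_b$.

**Definition 2.1.** A parameter $a$ is *invertible* if $\psi_a$ has no zero on $\mathbb T^d$. It is *admissible* if

- (A1) $\theta_a$ has degree $q_i$ in each $x_i$, is irreducible over $\mathbb C$, and $a'\ne\pm a$;
- (A2) $\psi_a$ and $\nabla\psi_a$ have no common zero on $\mathbb T^d$.

It is *transversal* if, in addition, $\nabla\operatorname{Re}\psi_a$ and $\nabla\operatorname{Im}\psi_a$ are linearly independent at every zero of $\psi_a$.

Admissibility is an open condition, because the reducible forms of multidegree $q$ on $(\mathbb P^1)^d$ are a closed set. For $q=(1,1)$, (A1) implies (A2). The inadmissible parameters are then exactly the three submodels that [1, Remark 3.5] associates with the singular locus of the autocovariance variety.

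Part (i) of the next lemma is [1, Theorem 4.4]. The argument is also familiar from phase retrieval [14].

**Lemma 2.2.** *Let $a$ be admissible. Then (i) $f_c=f_a$ if and only if $c\in\{\pm a,\pm a'\}$, and (ii) $g_{a,b}=0$ only if $b=0$.*

*Proof.* On the torus, $\theta_{b'}=x^q\,\overline{\theta_b}$. The two equations therefore read $\theta_c\theta_{c'}=\theta_a\theta_{a'}$ and $\theta_b\theta_{a'}=-\theta_a\theta_{b'}$. The polynomial $\theta_a$ is prime, has full degree and does not divide $\theta_{a'}$. So in (i), $c$ or $c'$ equals $\tau a$, and then $\tau^2=1$. In (ii), $b=\tau a$, and then $\tau=0$. ∎

**Proposition 2.3.** *A generic parameter is transversal, and the non-invertible parameters contain a nonempty open set. If all $q_i$ are odd, they cover a proportion at least $1-2^{d+1-2^d}$ of the unit sphere.*

*Proof.* Condition (A1) is generic for $d\ge2$, and so is $\psi_a\neq0$ on $\{0,\pi\}^d$. At every other $\lambda$, the map $a\mapsto\psi_a(\lambda)$ is onto $\mathbb C$. By parametric transversality, $0$ is a regular value of $\psi_a$ for almost all $a$. The exceptional set is semialgebraic, so it lies in a hypersurface.

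If $a$ is invertible, then $\psi_a=\psi_a(0)e^{im\cdot\lambda+h(\lambda)}$ for a unique $m\in\mathbb Z^d$ and a unique continuous periodic $h$ with $h(0)=0$. Uniqueness gives $h(-\lambda)=\overline{h(\lambda)}$, so $h$ is real on $\{0,\pi\}^d$. The signs of $\theta_a(x)$ for $x\in\{\pm1\}^d$ thus follow one of the $2^{d+1}$ patterns $\pm x^m$. These $2^d$ evaluations are independent linear forms in $a$, so all $2^{2^d}$ patterns occur on open sets. If all $q_i$ are odd, the forms are orthogonal and the patterns have equal measure. ∎

For instance, at least $15/16$ of all $MA(1,1,1)$ fields are non-invertible.

### 2.2 Quantitative identifiability

From here to the end of Section 4 we fix an admissible $a^\circ$, on which constants may depend. The size of a perturbation $b$ of a parameter $u$ will be measured by
$$\Psi_u(b)=\int\frac{f_b}{f_u+f_b+n^{-2}}.$$
This involves the modulus of $\psi_b/\psi_u$, whereas $g_{u,b}$ only sees its real part. Part (i) below says that the real part suffices.

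**Proposition 2.4.** *There is $\rho>0$ such that the following holds for $|u-a^\circ|\le\rho$, $|b|\le\rho$ and $n\ge1/\rho$, with $w=f_u+f_b+n^{-2}$.*

*(i) $|b|^2\lesssim\Psi_u(b)\lesssim\int g_{u,b}^2/w^2$.*

*(ii) $\Psi_u(\eta b)\lesssim\eta\,\Psi_u(b)$, uniformly in $0<\eta\le1$.*

*(iii) $\int w^{-2}\lesssim n^3$.*

*Proof.* Put $\varepsilon=1/n$. Since $w$ is bounded, Lemma 2.2(ii) and continuity give $\Psi_u(b)\gtrsim|b|^2$ and $\int g_{u,b}^2/w^2\gtrsim|b|^2$. We may therefore allow additive errors $O(|b|^2)$ in (i) and $O(\eta|b|^2)$ in (ii). Away from the zeros of $\psi_{a^\circ}$ we have $w\gtrsim1$. By compactness, it is enough to work on a small box around one zero $\lambda^\circ$.

*Step 1: integration in one variable.* By (A2) we may assume $\partial_1\psi_{a^\circ}(\lambda^\circ)\ne0$. Write $\lambda=(s,t)\in\mathbb R\times\mathbb R^{d-1}$. Near $(s^\circ,t^\circ,a^\circ)$ the implicit function theorem gives
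$$\psi_u(s,t)=(s-z)\,U(s,t,u),\qquad z=z(t,u)=x+iy,$$
with $z$ and $U$ holomorphic and $|U|\asymp1$. Choose a small interval $I=[s^\circ-\delta,s^\circ+\delta]$. Then choose a cube $R$ centered at $t^\circ$, and $\rho$, so that $|z-s^\circ|\le\delta/4$ for $t\in R$. Define the following functions of $t$:
$$\beta=\frac{\psi_b(z,t)}{U(z,t,u)},\qquad\sigma=|y|+|\beta|+\varepsilon,\qquad\omega_b=\frac{|\beta|^2}{\sigma}.$$
We have $\psi_b/U=\beta+O(|b||s-z|)$, and hence $w\asymp(s-x)^2+\sigma^2$ on $I\times R$. This proves (iii). It also gives
$$|b|^2+\int_I\frac{f_b}{w}\,ds\ \asymp\ |b|^2+\omega_b .$$
Since $\omega_{\eta b}\le\eta\,\omega_b$, part (ii) follows. Next,
$$\frac{g_{u,b}}{2|U|^2}=(s-x)\operatorname{Re}\beta-y\operatorname{Im}\beta+O(|b||s-z|^2).$$
The square of the main term has integral at least $\frac23|y|^3|\beta|^2$ over $|s-x|\le|y|$. Therefore
$$\omega_b\,(|y|/\sigma)^3\lesssim|b|^2+\int_I g_{u,b}^2\,w^{-2}\,ds .$$
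For (i) it remains to prove
$$\int_R\omega_b\,dt\lesssim\int_R\omega_b\,(|y|/\sigma)^3\,dt.\tag{2.1}$$

*Step 2: $y$ and $\beta$ behave like polynomials.* First let $u=a^\circ$. If $\beta$ vanishes for all real $t$ near $t^\circ$, it also vanishes for complex $t$. Then $\theta_b$ vanishes on an open piece of the irreducible hypersurface $\theta_{a^\circ}=0$, so $b\in\mathbb Ra^\circ$. If $y$ vanished identically, the points $(z,t)$ would be real and hence zeros of $\psi_{(a^\circ)'}$. This would give $(a^\circ)'\in\mathbb Ra^\circ$, contrary to (A1).

For general $u$, the function $\beta$ is linear in $b$ and vanishes for $b=u$. Up to a scalar factor, it thus comes from a unit vector $b\perp a^\circ$. Let $F$ be $y$ or such a normalized $\beta$. By analyticity and compactness of the sphere, there is an $m$ such that, after shrinking $R$ and $\rho$, we have $\max_{|\alpha|\le m}|\partial^\alpha F|\gtrsim1$ on $R$.

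On a subcube of side $l$, the Taylor polynomial of $F$ of degree $m$ then has supremum $\gtrsim l^m$, while the remainder is $O(l^{m+1})$. We shrink $R$ once more and use compactness of the normalized polynomials of degree at most $m$. This yields $c_0>0$ such that, for every dyadic subcube $R'$ of $R$ with parent $R''$,
$$\sup_{R'}|F|\ge c_0\sup_{R''}|F|,\qquad |F|\ge c_0\sup_{R'}|F|\ \text{ on two thirds of }R'.\tag{2.2}$$
By scaling, (2.2) holds for every $\beta$.

*Step 3: a Calderón–Zygmund stopping argument.* Now fix $R$. Decrease $\rho$ so that $\sup_R|y|>\sup_R|\beta|+\varepsilon$. Select the maximal dyadic subcubes $R'$ with $\sup_{R'}|y|\le\sup_{R'}|\beta|+\varepsilon$. Outside their union $|y|\ge|\beta|+\varepsilon$, so $|y|/\sigma\ge1/2$.

On a selected cube put $B=\sup_{R'}|\beta|$. Then $\omega_b\le B^2/(B+\varepsilon)$ and $\sigma\le2(B+\varepsilon)$ throughout $R'$. By maximality and (2.2), both $|y|\ge c_0^2(B+\varepsilon)$ and $|\beta|\ge c_0B$ hold on one third of $R'$. There $\omega_b(|y|/\sigma)^3\gtrsim B^2/(B+\varepsilon)$. Summing over the selected cubes proves (2.1). ∎

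## 3 Fisher Information

### 3.1 Toeplitz matrices

Let $\Lambda=\{1,\dots,n\}^d$ and $e_t(\lambda)=e^{-it\cdot\lambda}$, and let $\mathcal P$ be the span of the $e_t$ with $t\in\Lambda$. Write $T(h)$ for the matrix of the form $P\mapsto\int h|P|^2$ on $\mathcal P$. The sample $Y=(Y_t)_{t\in\Lambda}$ has covariance matrix $\Sigma_a=T(f_a)$. For $g>0$ almost everywhere, put
$$\nu(h;g)=\|T(g)^{-1/2}T(h)T(g)^{-1/2}\|_F.$$
If $T(g_2)\le C\,T(g_1)$, then $\nu(h;g_1)\le C\,\nu(h;g_2)$. The Gaussian Fisher information is
$$I_n(a)[b]=\tfrac12\,\nu(g_{a,b};f_a)^2 .$$

The first lemma is a lattice version of Hörmander's inequality for operators with constant coefficients.

**Lemma 3.1.** *For $u$ near $a^\circ$ we have $T(f_u+n^{-2})\lesssim T(f_u)$.*

*Proof.* Let $P\in\mathcal P$, so that $\|\partial_iP\|_2\le n\|P\|_2$. Integration by parts gives
$$\int|\partial_i\psi_u|^2|P|^2=-\int\psi_u\,\partial_i\big(\overline{\partial_i\psi_u}\,|P|^2\big)\lesssim n\|\psi_uP\|_2\|P\|_2 .$$
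Since $|\psi_u|^2+|\nabla\psi_u|^2\gtrsim1$, we get $\|P\|_2\lesssim n\|\psi_uP\|_2$. ∎

We call $w$ a *weight* if it is $n^{-2}$ plus a sum of boundedly many $f_b$ with bounded $b$. Then $\sqrt w$ is uniformly Lipschitz, so
$$w(\mu)\lesssim w(\lambda)(1+n|\lambda-\mu|)^2.\tag{3.1}$$
If $(P_j)$ is a basis of $\mathcal P$ that is orthonormal for $\int g|P|^2$, the inverse Christoffel function is
$$K_g(\lambda)=\sum_j|P_j(\lambda)|^2=\max\Big\{|P(\lambda)|^2:\ P\in\mathcal P,\ \int g|P|^2=1\Big\}.$$

**Lemma 3.2.** *Let $w$ be a weight and let $h$ be real and smooth.*

*(i) $K_w\lesssim N/w$. If $h\ge0$, then $\operatorname{tr}(T(w)^{-1}T(h))\lesssim N\int h/w$.*

*(ii) $\nu(h;w)\lesssim\sqrt N\,\|h/w\|_2$.*

*(iii) $\|h/w\|_2\lesssim N^{-1/2}\nu(h;w)+n^{-2}\|h\|_{C^2}\|1/w\|_2$.*

*Proof.* For a real $\chi\in C_c^\infty(\mathbb R^d)$ let $k=\sum_t\chi(t/n)e_t$. By Poisson summation, $|k(\lambda)|\lesssim N(1+n|\lambda|)^{-m}$ for every fixed $m$.

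Take $\chi=1$ on $[0,1]^d$. Then $P=P*k$ for $P\in\mathcal P$, so Cauchy–Schwarz and (3.1) give
$$K_w(\lambda)\le\int|k(\lambda-\cdot)|^2/w\lesssim N/w(\lambda).$$
The trace in (i) equals $\int hK_w$. Bessel's inequality gives $\nu(h;w)^2\le\int(h^2/w)K_w$, which proves (ii).

For (iii) we use wave packets, as in the Berezin–Lieb inequalities. Take $\chi\neq0$ supported in $(0,1)^d$, rescale $k$ so that $\|k\|_2=1$, and put $k_\lambda=k(\cdot-\lambda)\in\mathcal P$. Since $|k|^2$ is even,
$$\tilde h(\lambda):=\int h|k_\lambda|^2=h(\lambda)+O(n^{-2}\|h\|_{C^2}).$$
Choose the $w$-orthonormal basis $(P_j)$ so that it diagonalizes $T(h)$, with diagonal entries $\mu_j$. Write $k_\lambda=\sum_j c_j(\lambda)P_j$. Then $\tilde h=\sum\mu_j|c_j|^2$ and $\sum|c_j(\lambda)|^2=\int w|k_\lambda|^2\lesssim w(\lambda)$. By Cauchy–Schwarz,
$$\tilde h^2/w^2\lesssim\sum_j\mu_j^2\,|c_j|^2/w .$$
Let $\tilde k(\lambda)=(1+n|\lambda|)|k(\lambda)|$. From $c_j(\lambda)=\int wk_\lambda\overline{P_j}$ and (3.1) we get $|c_j|/\sqrt w\lesssim\tilde k*(\sqrt w\,|P_j|)$. Young's inequality gives $\int|c_j|^2/w\lesssim\|\tilde k\|_1^2\lesssim1/N$. Hence $\|\tilde h/w\|_2^2\lesssim\nu(h;w)^2/N$. ∎

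**Theorem 3.3.** *Uniformly for $a$ near $a^\circ$, large $n$ and all $b$,*
$$I_n(a)[b]\asymp N\int\frac{f_b}{f_a+n^{-2}}.\tag{3.2}$$
*Moreover, for small $|b|$,*
$$\nu(f_{a+b}-f_a;\ f_{a+b}+f_a)^2\gtrsim N\,\Psi_a(b).\tag{3.3}$$

*Proof.* For (3.3) put $u=a+b/2$ and $w=f_u+f_b+n^{-2}$. Then $f_{a+b}-f_a=g_{u,b}$ and $f_{a+b}+f_a\le2w$, and $\Psi_u(b)\asymp\Psi_a(b)$. Proposition 2.4 and Lemma 3.2(iii) give
$$|b|\lesssim\Psi_u(b)^{1/2}\lesssim N^{-1/2}\nu(g_{u,b};w)+n^{-1/2}|b|.$$
The last term is absorbed for large $n$.

For (3.2) put $w=f_a+n^{-2}$. Applying Proposition 2.4(i) to $\eta b$ and letting $\eta\to0$ gives $\int f_b/w\lesssim\int g_{a,b}^2/w^2$. The lower bound then follows as before. The upper bound follows from Lemmas 3.1 and 3.2(ii), since $g_{a,b}^2\le4f_bw$. ∎

### 3.2 Transversal zeros

Let $\Lambda^+=\Lambda-[0,q]$, and write $Y=AZ$ with $Z=(Z_s)_{s\in\Lambda^+}$. The matrix $A^\top$ represents multiplication by $\psi_a$ on $\mathcal P$. Hence $W=A^\top\Sigma_a^{-1/2}$ is an isometry, and $\Pi=WW^\top$ is the orthogonal projection of $L^2(\mathbb T^d)$ onto $\psi_a\mathcal P$. For any $a\neq0$ define
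$$\varphi_b=g_{a,b}/f_a,\qquad X_b=\Sigma_a^{-1/2}T(g_{a,b})\Sigma_a^{-1/2},\qquad B_b=WX_bW^\top=\Pi\varphi_b\Pi .$$
Then $I_n(a)[b]=\frac12\|B_b\|_F^2$. For non-Gaussian noise we also need the quadratic form $D_n[b]=\sum_s(B_b)_{ss}^2$.

Now fix a transversal $a$. The zero set $\mathcal Z$ of $\psi_a$ is a compact manifold of dimension $d-2$, possibly empty. Let $\mathcal H$ be its surface measure, which is counting measure if $d=2$. Define
$$V_0=\{b:\psi_b|_{\mathcal Z}=0\},\qquad S[b]=\frac1{(2\pi)^{d-1}}\int_{\mathcal Z}\frac{f_b\ d\mathcal H}{|\nabla\operatorname{Re}\psi_a\wedge\nabla\operatorname{Im}\psi_a|}.$$
The kernel of $S$ is $V_0$.

A neighborhood of $\mathcal Z$ is a product of $\mathcal Z$ and a disc, with $\zeta=\psi_a$ as the coordinate on the disc. In particular $\varphi_b=2\operatorname{Re}(\psi_b/\psi_a)$ is bounded for $b\in V_0$. On $V_0$ we put
$$J[b]=\tfrac12\int\varphi_b^2 .$$
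This form is positive definite by Lemma 2.2. Since $\varphi_a=2$, we have $a^\top Jb=\int\varphi_b$.

Write $\psi=\psi_a$, $f=f_a$, $K=K_f$ and $w=f+n^{-2}$. The coarea formula and polar coordinates for $\zeta$ give
$$\int|\psi|^{-1}<\infty,\qquad\int w^{-\alpha}\lesssim n^{2\alpha-2}\ \ (\alpha>1),\qquad\frac12\int_{|\psi|>1/n}\varphi_b^2=S[b]\log n+O(1).\tag{3.4}$$
For the last identity, replace $\psi_b$ and the Jacobian by their values on $\mathcal Z$. This causes an integrable error $O(1/|\zeta|)$. Then use that $2(\operatorname{Re}(\beta/\zeta))^2$ has area integral $2\pi|\beta|^2\log n$ over $1/n<|\zeta|<1$.

**Lemma 3.4.** *With $N^+=|\Lambda^+|$ we have $0\le N^+-fK\lesssim N/(n\sqrt w)$.*

*Proof.* For $P\in\mathcal P$, the product $\psi P$ has at most $N^+$ Fourier coefficients. So $|\psi P|^2\le N^+\|\psi P\|_2^2$, which is the first inequality.

For the second we may assume that $n|\psi(\lambda)|$ exceeds a large constant. Let $m=\lceil1/|\psi(\lambda)|\rceil$ and
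$$\chi(t)=\min\{1,\operatorname{dist}_\infty(t,\mathbb Z^d\setminus\Lambda)/m\},\qquad P=\sum_t\chi(t)e^{it\cdot\lambda}e_t .$$
Then $P(\lambda)=N(1-O(m/n))$. For $k\in[-q,q]$, the sums $r(k)=\sum_t\chi(t)\chi(t+k)$ satisfy
$$r(0)-r(k)=\tfrac12\sum_t(\chi(t+k)-\chi(t))^2\lesssim n^{d-1}/m .$$
If $\gamma(k)$ are the Fourier coefficients of $f$, it follows that
$$\int f|P|^2=\sum_k\gamma(k)e^{ik\cdot\lambda}r(k)\le Nf(\lambda)+O(n^{d-1}|\psi(\lambda)|).$$
Hence $fK\ge N-O(N/(n|\psi|))$ at $\lambda$. Finally, $N^+=N+O(N/n)$. ∎

**Theorem 3.5.** *Let $a$ be transversal. Then*
$$I_n(a)=N\log n\cdot S+O(N),\qquad D_n=O(N).$$
*For $b\in V_0$ we have $I_n(a)[b]/N\to J[b]$ and $D_n[b]/N\to(a^\top Jb)^2$.*

*Proof.* Fix $b$ and write $\varphi=\varphi_b$. The smooth function $\tilde\varphi=g_{a,b}/w$ satisfies $|\tilde\varphi|\lesssim w^{-1/2}$ and $|\nabla\tilde\varphi|\lesssim w^{-1}$. Let $\Pi^+\ge\Pi$ be the projection onto the span of the $e_s$ with $s\in\Lambda^+$. We compare $\varphi\Pi$ with the Toeplitz matrix $M=\Pi^+\tilde\varphi\Pi^+$.

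Lemmas 3.1 and 3.2 give $K\lesssim N/w$. Together with Lemma 3.4 and (3.4), this yields
$$\|(\varphi-\tilde\varphi)\Pi\|_F^2=\int(\varphi-\tilde\varphi)^2fK\lesssim Nn^{-4}\int w^{-3}\lesssim N,$$
$$\|\tilde\varphi(\Pi^+-\Pi)\|_F^2=\int\tilde\varphi^2(N^+-fK)\lesssim Nn^{-1}\int w^{-3/2}\lesssim N.\tag{3.5}$$
If $\tilde\varphi_k$ are the Fourier coefficients of $\tilde\varphi$, then
$$\|(1-\Pi^+)\tilde\varphi\Pi^+\|_F^2=\sum_k|\tilde\varphi_k|^2\,|\Lambda^+\setminus(\Lambda^++k)|\lesssim n^{d-1}\sum_{i,k}|k_i||\tilde\varphi_k|^2\lesssim N.\tag{3.6}$$
To see the last step, note that $\sum_k|k_i||\tilde\varphi_k|^2$ pairs $\partial_i\tilde\varphi$ with the conjugate function of $\tilde\varphi$ in the variable $\lambda_i$. Conjugation is bounded on $L^4$ by the theorem of M. Riesz. So the sum is $\lesssim\|\tilde\varphi\|_4\|\nabla\tilde\varphi\|_{4/3}\lesssim n^{1/2}n^{1/2}$.

Thus $\|\varphi\Pi-M\|_F^2=O(N)$. Also $(1-\Pi)M=(\Pi^+-\Pi)\tilde\varphi\Pi^+$ has squared norm $O(N)$, by (3.5) and taking adjoints. Consequently
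$$\|(1-\Pi)\varphi\Pi\|_F^2+\|B_b-M\|_F^2=O(N).\tag{3.7}$$
The diagonal entries of $M$ all equal $\int\tilde\varphi=O(1)$, so $D_n[b]=O(N)$. By Pythagoras,
$$2I_n(a)[b]=\|\varphi\Pi\|_F^2+O(N)=\int\varphi^2fK+O(N).$$
The set $|\psi|\le1/n$ has measure $O(n^{-2})$, and the integrand is $O(Nn^2)$ there. On its complement we may replace $fK$ by $N$ at a cost of $O(N)$, as in (3.5). Now (3.4) gives the expansion of $I_n(a)[b]$, and polarization gives the matrix statement.

If $b\in V_0$, then $\varphi$ is bounded, and we repeat the argument with $\tilde\varphi=\varphi$. By dominated convergence, the left sides of (3.5) and (3.6) are $o(N)$, and $N^{-1}\int\varphi^2fK\to\int\varphi^2$. So (3.7) holds with $o(N)$, and both limits follow. ∎

## 4 Maximum Likelihood Estimation

From now on the $Z_t$ are i.i.d. with a fixed law of mean zero and variance one. We assume that $\kappa=\mathbb EZ_0^4-3$ is finite and that $Z_0^2$ is not constant, so $\kappa>-2$. For a spectral density $g$ put
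$$\ell_n[g]=-\tfrac12\log\det T(g)-\tfrac12Y^\top T(g)^{-1}Y,\qquad\ell_n(c)=\ell_n[f_c].$$
Let $\hat a_n$ be any measurable maximizer of $\ell_n$ over $\mathbb R^p\setminus\{0\}$. The likelihood is invariant under sign change and reversal, so among these four versions we take one closest to the true parameter.

To obtain uniform statements, we let the true parameter $a=a_n$ be any sequence converging to $a^\circ$. We write $f=f_a$, $\Sigma=\Sigma_a$ and $\xi=\Sigma^{-1/2}Y=W^\top Z$. For symmetric $X$ let $\mathcal Q(X)=\xi^\top X\xi-\operatorname{tr}X$. Then
$$\mathbb E\,\mathcal Q(X)^2=2\|X\|_F^2+\kappa\sum_s(WXW^\top)_{ss}^2\asymp\|X\|_F^2.\tag{4.1}$$
If $X(h)$ depends smoothly on $h$ in a fixed cube or ball of $\mathbb R^p$, Sobolev's inequality gives
$$\mathbb E\sup_h\mathcal Q(X(h))^2\lesssim\max_{|\alpha|\le p}\sup_h\|\partial^\alpha X(h)\|_F^2.\tag{4.2}$$

### 4.1 Consistency

We use two known facts. First, the Mahler measure is continuous in bounded degree [6], so $c\mapsto\int\log f_c$ is finite and continuous for $c\neq0$. Second, for continuous $g>0$ the multilevel Szegő theorem [18] gives $N^{-1}\log\det T(g)\to\int\log g$. Differentiating the concave functions $\tau\mapsto\log\det T(g+\tau h)$ shows that also $N^{-1}\operatorname{tr}(T(g)^{-1}T(h))\to\int h/g$ for continuous $h$.

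**Lemma 4.1.** *With probability tending to one $\hat a_n$ exists, and $\hat a_n\to a^\circ$ in probability.*

*Proof.* Put $s_n(g)=Y^\top T(g)^{-1}Y/N$ and $f^\circ=f_{a^\circ}$. By (4.1), for fixed $c$ and $\varepsilon>0$,
$$s_n(f_c+\varepsilon)\to\int f^\circ/(f_c+\varepsilon)\quad\text{in probability}.$$
In particular $Y\neq0$ with probability tending to one. For $|c|=1$, the function $s\mapsto\ell_n(\sqrt s\,c)$ is then largest at $s=s_n(f_c)$. By compactness of the sphere, a maximizer $\hat a_n=\sqrt{\hat s}\,\hat c$ exists.

An $L^2$-orthonormal eigenbasis of $T(g)$ satisfies $\sum|P_j|^2=N$, so Jensen's inequality gives $\log\det T(g)\ge N\int\log g$. On the other hand, $f\le f^\circ+\varepsilon$ for large $n$, and $|\xi|^2/N\to1$ in probability. Thus $\ell_n(\hat a_n)\ge\ell_n(a)$ implies
$$\log s_n(f_{\hat c})+\int\log f_{\hat c}\le\int\log f^\circ+o_P(1).\tag{4.3}$$

Suppose that $|c|=1$ and that $f_c$ is not proportional to $f^\circ$. By the strict Jensen inequality and monotone convergence, some $\varepsilon>0$ satisfies
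$$\log\int\frac{f^\circ}{f_c+\varepsilon}+\int\log f_c>\int\log f^\circ .$$
For $\tilde c$ near $c$ we have $s_n(f_{\tilde c})\ge s_n(f_c+\varepsilon)$. So (4.3) excludes a neighborhood of $c$ with probability tending to one.

By compactness and Lemma 2.2, $\hat c$ approaches the four versions of $c^\circ=a^\circ/|a^\circ|$. Now (4.3) gives $\hat s\le|a^\circ|^2+o_P(1)$. The matching lower bound follows from $\hat s\ge s_n(f_{c^\circ}+\varepsilon)$, which holds with probability tending to one, on letting $\varepsilon\to0$. ∎

### 4.2 Localization

Near a non-invertible parameter, $\Sigma_c^{-1}$ changes substantially when $c$ moves by $1/n$. A Taylor expansion on a fixed neighborhood is therefore not available. We use the division into shells familiar from [15], and on each shell we bound the likelihood by that of a smoother model adapted to the shell.

**Lemma 4.2.** *The sequence $N\Psi_a(\hat a_n-a)$ is bounded in probability.*

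*Proof.* Fix $\delta>0$ so small that Proposition 2.4, Lemma 3.1 and Theorem 3.3 apply within distance $2p\delta$ of $a^\circ$. For $r>0$ let $\mathcal B_r=\{b:|b|\le\delta,\ \Psi_a(b)\le r^2\}$. We claim that, for large $n$ and all $r$,
$$\mathbb P\big(\ell_n(a+b)\ge\ell_n(a)\text{ for some }b\in\mathcal B_r\setminus\mathcal B_{r/2}\big)\lesssim\frac1{Nr^2}.\tag{4.4}$$
The sum of these bounds over $r^2=4^jL/N$, $j\ge1$, is $O(1/L)$. Together with Lemma 4.1, this proves the lemma.

*Step 1: the smoother model.* The set $\mathcal B_r$ is compact and has nonempty interior. Choose $b_1,\dots,b_p\in\mathcal B_r$ with maximal $|\det(b_1,\dots,b_p)|$. By Cramer's rule, every point of $\mathcal B_r$ has the form $b(h)=\sum h_jb_j$ with $h\in[-1,1]^p$. For a constant $\eta\in(0,1]$ to be chosen, put
$$E=\sum_jf_{b_j},\qquad w=f+E+n^{-2},\qquad g_h=f_{a+b(h)}+\eta^2E .$$
Then $f_{b(h)}\le pE$ and $\int E/w\le pr^2$. Also $w\asymp f_{a+b(h)}+E+n^{-2}$.

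Let $G_h=\Sigma^{1/2}T(g_h)^{-1}\Sigma^{1/2}$, with eigenvalues $\mu_j$. Direct substitution gives
$$\ell_n[g_h]-\ell_n(a)=\tfrac12\mathcal Q(1-G_h)-\mathcal D_h,\qquad\mathcal D_h=\tfrac12\sum_j(\mu_j-1-\log\mu_j).\tag{4.5}$$

*Step 2: the cost of smoothing.* Let $c=a+b(h)$ and $\mathcal L_h=\log\det T(g_h)-\log\det T(f_c)$. Since $g_h\ge f_c$, we have $\ell_n(c)\le\ell_n[g_h]+\mathcal L_h/2$. Lemmas 3.1 and 3.2(i), followed by Proposition 2.4(ii), give
$$\mathcal L_h=\int_0^{\eta^2}\operatorname{tr}\big(T(f_c+\tau E)^{-1}T(E)\big)\,d\tau\lesssim N\sum_j\int_0^{\eta^2}\Psi_c(\sqrt\tau\,b_j)\,\frac{d\tau}\tau\lesssim\eta N\sum_j\Psi_c(b_j).$$
Moreover $\Psi_c(b_j)\le\int E/(f_c+E+n^{-2})\lesssim r^2$. Hence $\mathcal L_h\le C_1\eta Nr^2$, with $C_1$ independent of $\eta$.

*Step 3: the drift.* Consider twice the Bhattacharyya distance,
$$\mathcal A(g)=\log\det T\big(\tfrac{f+g}2\big)-\tfrac12\log\det T(f)-\tfrac12\log\det T(g).$$
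From $\log\frac{1+\mu}2\le\frac{\mu-1}2$ we get $\mathcal D_h\ge\mathcal A(g_h)$. From $g_h\ge f_c$ we get $\mathcal A(g_h)\ge\mathcal A(f_c)-\mathcal L_h/2$. If $x_j$ are the eigenvalues of $T(f_c+f)^{-1}T(f_c-f)$, then
$$\mathcal A(f_c)=-\tfrac12\sum_j\log(1-x_j^2)\ge\tfrac12\,\nu(f_c-f;f_c+f)^2 .$$
For $b(h)\in\mathcal B_r\setminus\mathcal B_{r/2}$, this is at least $C_2Nr^2$ by (3.3), with $C_2>0$ independent of $\eta$. Fix $\eta\le C_2/(2C_1)$. On the shell we then have
$$\ell_n(c)-\ell_n(a)\le\tfrac12\mathcal Q(1-G_h)-\tfrac12C_2Nr^2.\tag{4.6}$$

*Step 4: the fluctuation.* Constants may now depend on $\eta$. By Lemma 3.1, $\Sigma\le T(w)\lesssim T(g_h)$. The difference $g_h-f$ is a quadratic polynomial in $h$ whose coefficients are $O(\sqrt{Ew})$, and $E\le w$. By Lemma 3.2(ii), the matrices
$$H_\alpha=T(g_h)^{-1/2}\,T(\partial_h^\alpha(g_h-f))\,T(g_h)^{-1/2}$$
satisfy $\|H_\alpha\|\lesssim1$ and $\|H_\alpha\|_F^2\lesssim N\int E/w\lesssim Nr^2$.

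The matrix $1-G_h$ has the same eigenvalues as $H_0$. Each derivative of $G_h$ is a linear combination of nonempty products of the $H_\alpha$, multiplied on the left by the bounded matrix $\Sigma^{1/2}T(g_h)^{-1/2}$ and on the right by its transpose. So (4.2) gives $\mathbb E\sup_h\mathcal Q(1-G_h)^2\lesssim Nr^2$. Chebyshev's inequality and (4.6) prove (4.4). ∎

The next lemma says that the remaining perturbations are relatively small at every frequency. It fails at a unit root when $d=1$. For $d=2$ it rests on a logarithmic divergence.

**Lemma 4.3.** *For every $L$, the supremum of $f_b/(f+n^{-2})$ over $\mathbb T^d$ and over all $|b|\le\delta$ with $N\Psi_a(b)\le L$ tends to zero.*

*Proof.* Constants may depend on $L$. By Proposition 2.4(i), $|b|^2\lesssim n^{-d}$, which settles the case $d\ge3$.

Let $d=2$, and suppose that the ratio is at least some fixed $\tau>0$ at a point $\lambda^\circ$. Then $|\psi_b(\lambda^\circ)|\ge\sqrt\tau/n$. With constants depending on $\tau$, we also have $|\psi_a(\lambda^\circ)|\lesssim1/n$. Since $|\nabla\psi_b|\lesssim1/n$, we get $f_b\gtrsim n^{-2}$ on a disc of fixed radius around $\lambda^\circ$. Therefore
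$$N\Psi_a(b)\gtrsim\int_{\text{disc}}\frac{d\lambda}{|\lambda-\lambda^\circ|^2+n^{-2}}\gtrsim\log n,$$
which is impossible for large $n$. ∎

### 4.3 Asymptotic normality

We can now prove the main theorem.

**Theorem 4.4.** *Let $d\ge2$, and let the true parameters $a_n$ converge to an admissible point. Put $I_n=I_n(a_n)$, $\Delta_n=I_n^{-1/2}\nabla\ell_n(a_n)$ and $\Omega_n=\operatorname{Cov}\Delta_n$.*

*(i) For every $L$, in probability,*
$$\sup_{|h|\le L}\big|\ell_n(a_n+I_n^{-1/2}h)-\ell_n(a_n)-h^\top\Delta_n+\tfrac12|h|^2\big|\to0 .$$

*(ii) The global maximizer satisfies $I_n^{1/2}(\hat a_n-a_n)=\Delta_n+o_P(1)$.*

*(iii) The eigenvalues of $\Omega_n$ lie between $1$ and $1+\kappa/2$, and*
$$\Omega_n^{-1/2}I_n^{1/2}(\hat a_n-a_n)\ \xrightarrow{d}\ \mathcal N(0,\mathrm{Id}_p).$$

*For Gaussian noise, $\Omega_n=\mathrm{Id}_p$, the model is locally asymptotically normal, and $\hat a_n$ is asymptotically efficient.*

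*Proof.* Let $w=f+n^{-2}$ and $b=I_n^{-1/2}h$ with $|h|\le L$. By (3.2),
$$N\Psi_a(b)\le N\int f_b/w\lesssim L^2 .$$
Lemma 4.3 thus provides $\tau_n\to0$ with $f_b\le\tau_n^2w$ for all these $h$. Write
$$\Sigma^{-1/2}\Sigma_{a+b}\Sigma^{-1/2}=1+H,\qquad H=X_b+V_b,\qquad V_b=\Sigma^{-1/2}T(f_b)\Sigma^{-1/2}.$$
By definition $\|X_b\|_F^2=2|h|^2$. Since $|g_{a,b}|\le2\tau_nw$, Lemmas 3.1 and 3.2 give
$$\|X_b\|\lesssim\tau_n,\qquad\|V_b\|_F^2\lesssim N\int f_b^2/w^2\lesssim\tau_n^2L^2 .$$
As $X_b$ and $V_b$ are polynomials in $h$ of degree at most two, bounds of the same order hold for their derivatives. Now
$$\ell_n(a+b)-\ell_n(a)=\tfrac12\mathcal Q\big(H(1+H)^{-1}\big)-\tfrac12\big(\log\det(1+H)-\operatorname{tr}H(1+H)^{-1}\big).$$
The second term equals $-\frac14\|H\|_F^2(1+O(\|H\|))=-\frac12|h|^2+o(1)$. The matrix
$$H(1+H)^{-1}-X_b=V_b-H^2(1+H)^{-1}$$
and its derivatives in $h$ tend to zero uniformly in Frobenius norm. Since $\frac12\mathcal Q(X_b)=h^\top\Delta_n$, inequality (4.2) proves (i).

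By (4.1),
$$\operatorname{Cov}\nabla\ell_n(a)=I_n+\tfrac\kappa4D_n,\qquad0\le D_n\le2I_n.\tag{4.7}$$
This gives the eigenvalue bounds and the tightness of $\Delta_n$.

On the set considered in Lemma 4.3 we have $\int f_b/w\le2\Psi_a(b)$ for large $n$. So Lemmas 4.1 and 4.2 and (3.2) show that $\hat h=I_n^{1/2}(\hat a_n-a_n)$ is tight. Comparing the likelihood at $\hat h$ and at $\Delta_n$ by means of (i) gives $|\hat h-\Delta_n|^2=o_P(1)$. This is (ii).

For (iii) we use the following central limit theorem [5]. For noise as above and real symmetric matrices $B_n$ with $\|B_n\|/\|B_n\|_F\to0$, the standardized form $Z^\top B_nZ$ is asymptotically standard normal. For unit vectors $h_n$ and $b=I_n^{-1/2}h_n$, we have $\|B_b\|\lesssim\tau_n$ and $\|B_b\|_F^2=2$. The Cramér–Wold device completes (iii). For Gaussian noise, (ii) is the Hájek–Le Cam criterion for efficiency [15]. ∎

**Corollary 4.5.** *The following hold uniformly for $a$ in any compact set of admissible parameters.*

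*(i) If $\kappa=0$, then $2(\ell_n(\hat a_n)-\ell_n(a))$ converges in law to $\chi^2_p$.*

*(ii) The probability that $\hat a_n$ lies on a given algebraic hypersurface tends to zero. In particular, there is no pile-up on the boundary of the invertible region.*

*Proof.* By compactness it suffices to consider convergent sequences $a_n$. The statistic in (i) equals $|\Delta_n|^2+o_P(1)$.

For (ii), rewrite the equation of the hypersurface in the standardized coordinates of Theorem 4.4(iii), and scale its coefficient vector to length one. Along a subsequence these polynomials converge to a nonzero polynomial. That polynomial almost surely does not vanish at a standard normal vector.

Finally, transversal zeros persist under perturbation. So no point on the boundary of the invertible region is transversal, and this boundary lies in a hypersurface by Proposition 2.3. ∎

For Gaussian fields, likelihood ratio confidence regions can therefore be used without knowing whether the field is invertible.

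**Remark 4.6.** Condition (A2) cannot be dropped. Let $q=(2,2)$ and
$$\theta_a=-(x_1-1)^2x_2-(x_1^2+x_1-1)(x_2-1)^2 .$$
As a quadratic in $x_2$, it has coprime coefficients and the non-square discriminant $(x_1-1)^2(5-6x_1-3x_1^2)$. Also $a'\ne\pm a$, so (A1) holds.

Put $m=4-2\cos\lambda_1-2\cos\lambda_2$ and $\theta_b=x_1x_2$. Then $m^2\le f_a\lesssim|\lambda|^4$ and $g_{a,b}=2m$, so $X_b\ge0$. The matrix $T(m)$ is the Dirichlet Laplacian on $\Lambda$, and $\Sigma_a\ge T(m)^2$. Hence $\|X_b\|_F\le2\|T(m)^{-1}\|_F\lesssim n^2$. Testing with the wave packet $k_0$ from Lemma 3.2 gives $\|X_b\|\gtrsim n^2$.

For Gaussian noise, the standardized score in direction $b$ has bounded fourth moment, while its third cumulant stays away from zero. It is therefore not asymptotically normal.

## 5 Rates of Convergence

### 5.1 Generic fields

For transversal $a$, let $\pi_0$ and $\pi_1$ be the orthogonal projections onto $V_0$ and $V_1=V_0^\perp$. We regard $S$ as a positive definite form on $V_1$. Note that $V_1\ne0$ exactly when $a$ is non-invertible.

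**Theorem 5.1.** *Let $a$ be transversal. Then*
$$\Big(\sqrt N\,\pi_0(\hat a_n-a),\ \sqrt{N\log n}\ \pi_1(\hat a_n-a)\Big)\ \xrightarrow{d}\ \mathcal N\Big(0,\ \big(J^{-1}+\tfrac\kappa4aa^\top\big)\oplus S^{-1}\Big).$$

*Proof.* Put $R_n=N^{-1/2}\pi_0+(N\log n)^{-1/2}\pi_1$. By Theorem 3.5,
$$R_nI_nR_n\to J\oplus S,\qquad R_nD_nR_n\to Jaa^\top J\oplus0 .$$
In particular $R_n^{-1}I_n^{-1/2}$ is bounded. By Theorem 4.4,
$$R_n^{-1}(\hat a_n-a)=(R_nI_nR_n)^{-1}R_n\nabla\ell_n(a)+o_P(1),$$
and this vector is asymptotically normal. Its limiting covariance follows from (4.7). ∎

The noise law only affects the direction of $a$ itself. The limit law of the projective point $[\hat a_n]$ is thus the same for every noise law allowed here.

**Example 5.2.** We continue Example 1.1 with an admissible $a$ such that $v_1v_2v_3v_4<0$. In the coordinates $t_i=\tan(\lambda_i/2)$, and up to a nonvanishing factor independent of $a$,
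$$\psi_a=(v_1-v_4t_1t_2)-i(v_2t_1+v_3t_2).$$
There are two zeros, given by $t_1t_2=v_1/v_4$ and $t_1/t_2=-v_3/v_2$. At both, the Jacobian of this expression with respect to $\lambda$ has modulus $\frac12|v_1v_2v_3v_4|^{1/2}(1+t_1^2)(1+t_2^2)$. So $a$ is transversal. With $\alpha=\log|v_1/v_4|$ and $\beta=\log|v_2/v_3|$, substitution gives
$$S=\frac2\pi\,|v_1v_2v_3v_4|^{1/2}\ \frac{|v_1v_4|\,d\alpha^2+|v_2v_3|\,d\beta^2}{(|v_1v_2|+|v_3v_4|)(|v_1v_3|+|v_2v_4|)} .$$
The estimators of $\alpha$ and $\beta$ are asymptotically independent and converge at the rate $\sqrt{N\log n}$.

The space $V_0$ always contains $a$ and $a'$. In higher dimensions these two vectors generically span it.

**Theorem 5.3.** *Let $d\ge3$. For a generic non-invertible $a$ we have $V_0=\operatorname{span}(a,a')$. Hence $p-2$ of the $p$ parameters are estimated at the rate $\sqrt{N\log N}$.*

*Proof.* View $u=\theta_{a+a'}$ and $v=\theta_{a-a'}$ as sections of $\mathcal O(q)$ on $(\mathbb P^1)^d$, and let $C$ be the scheme $u=v=0$. In the coordinates $t_i=(1-x_i)/(1+x_i)$, reversal becomes $t\mapsto-t$. So $u$ and $v$ are independent generic combinations of the monomials $t^k$, $k\in[0,q]$, of even and of odd total degree, respectively.

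For $d\ge3$, the exponent differences of either family span a lattice of rank $d$. Each family therefore defines a morphism with finite fibers on the torus $t\in(\mathbb C^*)^d$. Bertini's theorem [16, Théorème 6.3] says that a generic hyperplane has irreducible preimage under a morphism from an irreducible variety whose image has dimension at least two. Applying it twice shows that $C$ is irreducible inside this torus.

On each boundary orbit of positive dimension, both families restrict to systems without base points, because every edge of $[0,q]$ contains both parities. So $C$ meets the boundary in dimension at most $d-3$. All components of $C$ have dimension at least $d-2$, and hence $C$ is an irreducible complete intersection.

We may assume that $a$ is transversal. Then $C$ contains $\mathcal Z$ and is smooth along it. Being Cohen–Macaulay, $C$ is reduced. The totally real manifold $\mathcal Z$ has dimension $d-2$, so it is Zariski dense in $C$. Thus $b\in V_0$ implies $\theta_b\in H^0(\mathcal I_C(q))$. Consider the Koszul sequence
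$$0\to\mathcal O(-q)\to\mathcal O^2\to\mathcal I_C(q)\to0 .$$
By the Künneth formula $H^1(\mathcal O(-q))=0$, so $H^0(\mathcal I_C(q))$ is spanned by $u$ and $v$. ∎

This has a geometric meaning. For real $\sigma$ and $\tau$,
$$f_{\sigma(a+a')+\tau(a-a')}=\sigma^2f_{a+a'}+\tau^2f_{a-a'},$$
so the autocovariance variety is ruled by lines. In the setting of Theorem 5.3, the likelihood finds the line containing the true autocovariance at the rate $\sqrt{N\log N}$. It finds the position on that line, and the scale, at the rate $\sqrt N$.

### 5.2 Least squares and unit roots

Let $a_n^*$ be the least squares estimator of [1, Section 5.1]. It minimizes the Euclidean distance between the autocovariance vector $\gamma_c$ and its empirical version $\hat\gamma_n$. We again take the version closest to $a$.

**Proposition 5.4.** *Let the noise be Gaussian and let $a$ be transversal. For every nonzero $b\in V_1$, the asymptotic efficiency of $b^\top a_n^*$ relative to $b^\top\hat a_n$ is zero. The ratio of their asymptotic variances is of order $\log N$.*

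*Proof.* By the central limit theorem for finitely dependent fields, $\sqrt N(\hat\gamma_n-\gamma_a)$ is asymptotically normal. The combination with coefficients $c_t$, with one lag taken from each pair $\pm t$, has limiting variance $2\int(\sum c_t\cos(t\cdot\lambda))^2f_a^2$. So the limit is nondegenerate.

The map $c\mapsto\gamma_c$ is proper. By Lemma 2.2, its image is a manifold near $\gamma_a$ with $c$ as a local coordinate. The nearest point projection onto this manifold is a submersion near $\gamma_a$. Hence $\sqrt N(a_n^*-a)$ has a nondegenerate normal limit, and the claim follows from Theorem 5.1. ∎

At admissible points that are not transversal, the rates can be read off from (3.2).

**Example 5.5.** Let $\theta_a=2-x_1-x_2$, with $q=(1,1)$ and Gaussian noise. This parameter is admissible. It has $v=(0,2,2,4)$, so it lies on the boundary of the invertible region. The only zero of $\psi_a$ is $\lambda=0$. Near it, $f_a\asymp s^2+t^4$ with $s=\lambda_1+\lambda_2$ and $t=\lambda_1-\lambda_2$. Therefore
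$$\int\frac1{f_a+n^{-2}}\asymp n^{1/2},\qquad\int\frac{|\lambda|^2}{f_a}<\infty .$$
Since $\psi_b=\theta_b(1,1)+O(|b||\lambda|)$, formula (3.2) gives
$$I_n(a)[b]\asymp N^{5/4}\,\theta_b(1,1)^2+N|b|^2 .$$
By Theorem 4.4, $\theta_{\hat a_n}(1,1)$ is asymptotically normal with mean zero and standard deviation of order $N^{-5/8}$. The same rate appears for the autoregression with this polynomial in [4]. By Example 1.1, the fitted field is invertible with probability tending to $1/2$. By Corollary 4.5, it lies on the boundary with probability tending to zero.
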